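# Negative Coefficients Matter: A Sharp Threshold for the Semidefinite Program of Overcomplete ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In overcomplete independent component analysis (ICA), $k$ mixing directions in $\mathbb R^p$ can be sought as rank-one matrices in a span of Hessians. Podosinnikova et al. (2019) proposed a semidefinite program for this task. They proved that it recovers a random direction when $k<(2-\varepsilon)p\log p$, and conjectured that it works up to $k=p^2/4$. We disprove the conjecture and find the true threshold by writing the program in the basis of outer products of the directions. With a random rank-one objective, recovery holds for $k\le(8-\varepsilon)p\log^2p$ and fails for $k\ge(8+\varepsilon)p\log^2p$. No objective chosen independently of the directions improves the order $p\log^2p$. For $k\le p^{7/5}$ we also determine the optimal value and the number of random restarts needed to find a direction.

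## 1 Introduction

We study the semidefinite program

$$
\mathrm{val}(G):=\max\big\{\langle G,B\rangle:\ B\in W,\ \operatorname{tr}B=1,\ B\succeq0\big\},\qquad W:=\operatorname{span}\{d_id_i^\top: i\in[k]\}, \tag{1}
$$

where $G$ is a symmetric $p\times p$ matrix. Throughout, $d_1,\dots,d_k$ are independent and uniform on the unit sphere of $\mathbb R^p$. The matrices $d_id_i^\top$ are called *atoms*. Every atom is feasible, and the program *recovers an atom* if one of them is its unique maximizer.

The program comes from ICA. One observes $\sum_i s_id_i$, where the sources $s_i$ are independent, and wants to find the directions $d_i$. The cumulant generating function has the form $\sum_i\varphi_i(d_i^\top t)$, so its Hessians are

$$
\sum_{i=1}^k\varphi_i''(d_i^\top t)\,d_id_i^\top. \tag{2}
$$

Hessians at enough points typically reveal $W$, but in a basis unrelated to the atoms. Podosinnikova, Perry, Wein, Bach, d'Aspremont and Sontag [18] introduced (1) to extract an atom in the overcomplete case $k>p$. For $G=uu^\top$ with a random unit vector $u$, they proved recovery with high probability when $k<(2-\varepsilon)p\log p$. They conjectured that recovery persists for $k<p^2/4$.

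We show that the threshold is $8p\log^2p$. This exceeds $p^2/4$ for all $2\le p\le1700$, so experiments in moderate dimension cannot be expected to reveal it.

### 1.1 Earlier approaches

One line of work extracts the atoms by lifting to higher-degree polynomials. It includes FOOBI [8], sum-of-squares methods [15] and the algorithm of Johnston, Lovitz and Vijayaraghavan [11] (see also [6]). These methods handle a constant multiple of $p^2$ generic components, but they work with objects much larger than a $p\times p$ matrix. The conjecture of [18] promised the same order from one small convex program.

A second line concerns *ellipsoid fitting* [20], which asks for a positive semidefinite quadratic form equal to one at $k$ Gaussian points. The constant $1/4$ was predicted for that problem too. Fitting was proved possible for $k\le p^2/\mathrm{polylog}(p)$ in [13, 19], and for $k\le cp^2$ in [2, 9, 22]. The dual of (1) is also a fitting problem, which makes the conjecture plausible. However, after the points are normalized, the target values in ellipsoid fitting fluctuate by about $p^{-1/2}$. In the dual of (1) they fluctuate by about $1/\log k$, and this changes the answer.

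Our starting point is the *Basis Learn* idea of Qian, Islamov, Safaryan and Richtárik [17]. They represent Hessians of the form (2) by their coefficients in a basis of outer products adapted to the data. They also use positive semidefinite basis matrices to turn inequalities between coefficients into matrix inequalities. Their aim is to save communication in Newton-type methods. We use the same representation to measure how far the converse of that last implication fails.

## 2 Motivation and Contributions

We describe the program for $G=uu^\top$ in three bases. This section is informal, and all proofs are in the Appendix. Put $a_i:=p\langle u,d_i\rangle^2$, which is approximately a $\chi^2_1$ variable.

### 2.1 The standard basis

In the standard basis, the feasible set is a random section of the positive semidefinite cone. Each atom is an extreme point, and the best atom has scaled value $\max_ia_i\approx2\log k$. It is hard to see from this description what competes with the atoms.

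### 2.2 The basis of atoms

Write $B=\sum_ic_id_id_i^\top$ with $\sum_ic_i=1$. Then

$$
B=\frac Ip+\sum_ic_i\Big(d_id_i^\top-\frac Ip\Big),\qquad p\langle G,B\rangle=1+\sum_ic_i(a_i-1).
$$

Nonnegative coefficients are always feasible, and among them an atom is optimal. Signed coefficients can be feasible too. If $c$ is spread out, the bulk eigenvalues of the matrix sum lie within $\pm2\|c\|_2/\sqrt p$, which allows $\|c\|_2\approx1/(2\sqrt p)$. Aligning $c$ with the vector $(a_i-1)_i$, of length about $\sqrt{2k}$, gives scaled value $\sqrt{k/(2p)}$. This overtakes $2\log k$ at $k\approx8p\log^2p$.

### 2.3 The dual basis

To certify that the scaled value is at most $\Lambda$, we need $Y\succeq0$ with $d_i^\top Yd_i=\Lambda-a_i$ for all $i$. These equations prescribe the coefficients of $Y$ in the dual basis, up to an element of $W^\perp$. The usual least-squares solution does not use this freedom and loses a factor of four in $\Lambda$.

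We instead isolate the low-dimensional subspace spanned by $u$ and the few $d_i$ with large $a_i$. There, outer products of dual vectors solve the equations with nonnegative coefficients. On the orthogonal complement we use a positive polynomial of a random matrix, followed by a small least-squares correction.

> *The program recovers an atom as long as one large coefficient is worth more than many small coefficients of both signs.*

**Table 1.** Guarantees for program (1).

| | Proved in [18] | Conjectured in [18] | This paper |
|---|---|---|---|
| Recovery, $G=uu^\top$ | $k<(2-\varepsilon)p\log p$ | $k<p^2/4$ | $k\le(8-\varepsilon)p\log^2p$ |
| Failure, $G=uu^\top$ | – | – | $k\ge(8+\varepsilon)p\log^2p$ |
| Failure, any independent $G$ | – | – | $k\ge Cp\log^2p$ |

### 2.4 Contributions

**(1) Failure of every independent objective.** For any $G$ chosen independently of the directions, the recovery probability is at most $3k\exp(-c\sqrt{k/p})$ (Theorem 4.2). This disproves the conjecture.

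**(2) The sharp threshold.** For rank-one objectives, the transition occurs at $8p\log^2p$ (Theorem 5.3). The positive half improves the guarantee of [18] by a factor of $4\log p$.

**(3) Behavior above the threshold.** For $k\le p^{7/5}$, we find the optimal value, show that every maximizer is far from every atom, and determine the exponent of the number of restarts needed (Theorems 5.4 and 5.5).

**(4) Fitting unequal values.** We prove an interpolation theorem for positive definite quadratic forms with a sharp constant (Theorem 3.3).

## 3 Matrices with Prescribed Coefficients

Logarithms are natural. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. An event holds *with high probability* (w.h.p.) if its probability tends to one as the dimension grows. It holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every inverse power of the dimension. The notation $\tilde O$ hides powers of the logarithm of the dimension.

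In this section $x_1,\dots,x_k$ are independent and uniform on the unit sphere of $\mathbb R^n$. Define

$$
X_i:=x_ix_i^\top-\frac In,\qquad \mathcal X(w):=\sum_iw_iX_i,\qquad \Gamma_{ij}:=\langle X_i,X_j\rangle=x_i^\top X_jx_i.
$$

We need a norm bound with leading constant $2$ and no logarithmic factor on the second term.

**Lemma 3.1.** *There is an absolute constant $c>0$ such that, for every $\delta\in(0,1)$, all $n\ge n_0(\delta)$, all $k$ and every fixed $w\in\mathbb R^k$,*

$$
\mathbb P\Big(\|\mathcal X(w)\|>2(1+\delta)\frac{\|w\|_2}{\sqrt n}+5\|w\|_\infty\Big)\le n\,e^{-c\delta^2\sqrt n}.
$$

When $\Gamma$ is invertible, let $\mathcal R(r):=\mathcal X(\Gamma^{-1}r)$. This matrix has coefficients $r$ in the basis dual to $(X_i)$, so $x_i^\top\mathcal R(r)x_i=r_i$ for all $i$. The next lemma controls this change of basis.

**Lemma 3.2.** *Let $n\le k\le n^{3/2}$.*

*(i) W.o.p., $\Gamma$ is invertible and $\|\mathcal R(r)\|\le\tilde O(k/n)\|r\|_\infty$ for all $r$ simultaneously.*

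*(ii) For each fixed $r$, w.o.p. $\|\mathcal R(r)-\mathcal X(r)\|\le\tilde O(k/n^2)\|r\|_2$.*

**Theorem 3.3 (Positive definite interpolation).** *Fix $\theta\in(0,2)$ and a sequence $\gamma_n\to0$. Let $k\le2n^{7/5}$, and let $e\in\mathbb R^k$ be deterministic with $\|e\|_2\le\theta\sqrt n$ and $\|e\|_\infty\le\gamma_n$. Then w.o.p., uniformly in $k$ and $e$, there is $Z\succ0$ with*

$$
x_i^\top Zx_i=1+e_i\qquad\text{for all }i\in[k].
$$

The constant $2$ cannot be increased, because the proof of Proposition 5.2 would then contradict Proposition 5.1.

## 4 Arbitrary Objectives

Dual solutions of (1) involve matrices in $W^\perp$. The next lemma says that such a matrix is small unless it is far, in nuclear norm, from a matrix fixed in advance.

**Lemma 4.1.** *There are absolute constants $C_0\ge1$ and $c_0>0$ with the following property. Let $k\ge C_0p$ and fix a symmetric matrix $A$. With probability at least $1-e^{-c_0k}$, every $N\in W^\perp$ satisfies*

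$$
\|N\|_F+|\operatorname{tr}N|\le C_0\sqrt{p/k}\,\|N-A\|_*.
$$

A multiple of the identity is constant on the feasible set, so we exclude it as an objective.

**Theorem 4.2 (Failure of independent objectives).** *There is an absolute constant $c>0$ such that, for all $p\ge2$, all $k\ge1$ and every fixed symmetric $G$ that is not a multiple of $I$,*

$$
\mathbb P\big(\text{some atom maximizes (1)}\big)\le3k\exp\big(-c\sqrt{k/p}\big).
$$

By conditioning, the bound also holds for a random $G$ independent of the directions. It tends to zero once $k\ge Cp\log^2p$. By a union bound, when $k$ is of order $p^2$, a list of such objectives needs length $e^{\Omega(\sqrt p)}$ to produce an atom with constant probability.

## 5 Rank-One Objectives

Now let $G=uu^\top$, where the unit vector $u$ is fixed or independent of the directions. Write

$$
\mathrm{val}:=\mathrm{val}(uu^\top),\qquad a_i:=p\langle u,d_i\rangle^2,\qquad \kappa:=\sqrt{k/p}.
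$$

The first two statements give matching primal and dual solutions.

**Proposition 5.1 (Primal solution).** *Fix $\delta>0$. If $\kappa\to\infty$ and $k\le p^{7/5}$, then for large $p$ and some $c_\delta>0$,*

$$
\mathbb P\big(p\cdot\mathrm{val}<(1-\delta)\kappa/\sqrt2\big)\le e^{-c_\delta\sqrt p}.
$$

**Proposition 5.2 (Dual solution).** *Fix $\delta>0$, let $p\le k\le p^{7/5}$, and put*

$$
\Lambda_0:=\max\{\log p,\ (1+\delta)\kappa/\sqrt2\},\qquad \Lambda:=\max\{\Lambda_0,\ \max_ia_i\}.
$$

*Fix $j\in[k]$ and condition on any value of $d_j$ with $a_j\le\sqrt p$. Then w.o.p., uniformly in this value, there is $Y\succeq0$ such that:*

*(i) $d_i^\top Yd_i=\Lambda-a_i$ for all $i$;*

*(ii) $\ker Y=\operatorname{span}(\{u\}\cup\{d_i:a_i=\Lambda\})$;*

*(iii) $Y\succeq(\Lambda-a_j)\,d_j^*d_j^{*\top}$ for a vector $d_j^*$ with $\|d_j^*-d_j\|_2=o(1)$.*

Together they locate the transition.

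**Theorem 5.3 (Sharp threshold).** *Fix $\varepsilon\in(0,1)$.*

*(i) If $k\le(8-\varepsilon)p\log^2p$, then w.h.p. the atom with the largest $a_i$ is the unique maximizer of (1).*

*(ii) If $k\ge(8+\varepsilon)p\log^2p$, then w.h.p. no atom is a maximizer of (1).*

Next we describe what the program returns when it fails.

**Theorem 5.4 (Value and maximizers).** *If $p\le k\le p^{7/5}$, then*

$$
\frac{p\cdot\mathrm{val}}{\max\{2\log k,\ \sqrt{k/(2p)}\}}\to1\quad\text{in probability}.
$$

*If also $k\ge(8+\varepsilon)p\log^2p$ for a fixed $\varepsilon>0$, then the supremum of $d_j^\top Bd_j$ over all $j$ and all maximizers $B$ tends to zero in probability.*

**Theorem 5.5 (Number of restarts).** *Fix $\varepsilon,\delta\in(0,1)$ and let $(8+\varepsilon)p\log^2p\le k\le p^{7/5}$. Solve (1) for $T$ independent uniform vectors $u$, keeping the same directions.*

*(i) If $kT\le\exp\big((1-\delta)\sqrt{k/(8p)}\big)$, then w.h.p. no run has an atom as a maximizer.*

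*(ii) If $kT\ge\exp\big((1+\delta)\sqrt{k/(8p)}\big)$, then w.h.p. some run recovers an atom.*

## 6 Extensions

The results depend on ICA only through (2). They therefore apply whenever (1) is run on a full span of Hessians of a sum of ridge functions with uniform random directions. Examples are one-hidden-layer networks and generalized linear losses.

Some restriction on $G$ in Theorem 4.2 is necessary, since $G=d_1d_1^\top$ always recovers an atom. We do not analyze schemes that choose a new objective from earlier solutions, or that round a solution to its leading eigenvector. Their thresholds remain open. The condition $k\le p^{7/5}$ in Theorems 5.4 and 5.5 comes from our estimates, and Theorems 4.2 and 5.3 do not need it.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

We split Gaussian variables into creation and annihilation operators, a standard device (see [5, 10]).

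Let $y_i\sim N(0,I_n)$ be independent, take $x_i=y_i/\|y_i\|_2$, and put $\hat H:=\sum_iw_i(y_iy_i^\top-I)$. Since $\mathbb E[\hat H\mid x_1,\dots,x_k]=n\mathcal X(w)$, Jensen's inequality gives

$$
\mathbb E\operatorname{tr}\mathcal X(w)^{2q}\le n^{-2q}\,\mathbb E\operatorname{tr}\hat H^{2q}. \tag{3}
$$

Let $\mathcal P_D$ be the space of $\mathbb R^n$-valued polynomials in $(y_{i\alpha})$ of degree at most $D$, with the Gaussian $L^2$ norm. Write $\partial_{i\alpha}$ for the partial derivatives and $\partial^*_{i\alpha}=y_{i\alpha}-\partial_{i\alpha}$ for their adjoints. They satisfy $\partial_a\partial_b^*=\partial_b^*\partial_a+\delta_{ab}$. The Hermite expansion gives

$$
\sum_{i,\alpha}\|\partial_{i\alpha}\psi\|^2\le D\|\psi\|^2\qquad(\psi\in\mathcal P_D). \tag{4}
$$

Substituting $y=\partial+\partial^*$, multiplication by $\hat H$ becomes $C+C^*+N_1+N_2$, where

$$
(C\psi)_\alpha=\sum_{i,\beta}w_i\partial^*_{i\alpha}\partial^*_{i\beta}\psi_\beta,\quad
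(N_1\psi)_\alpha=\sum_{i,\beta}w_i\partial^*_{i\alpha}\partial_{i\beta}\psi_\beta,\quad
(N_2\psi)_\alpha=\sum_{i,\beta}w_i\partial^*_{i\beta}\partial_{i\alpha}\psi_\beta.
$$

*The operators $N_1$ and $N_2$.* Both are symmetric and preserve $\mathcal P_D$. By Cauchy–Schwarz and (4),

$$
|\langle\psi,N_2\psi\rangle|=\Big|\sum_{i,\alpha,\beta}w_i\langle\partial_{i\beta}\psi_\alpha,\partial_{i\alpha}\psi_\beta\rangle\Big|\le D\|w\|_\infty\|\psi\|^2.
$$

Put $\phi_i:=\sum_\beta\partial_{i\beta}\psi_\beta$ and $\chi_\alpha:=\sum_i\partial^*_{i\alpha}\phi_i$. Then $\langle\psi,N_1\psi\rangle=\sum_iw_i\|\phi_i\|^2$ and $\sum_i\|\phi_i\|^2=\langle\psi,\chi\rangle$. Moreover,

$$
\|\chi\|^2=n\sum_i\|\phi_i\|^2+\sum_{i,j,\alpha}\langle\partial_{j\alpha}\phi_i,\partial_{i\alpha}\phi_j\rangle\le(n+D)\sum_i\|\phi_i\|^2.
$$

Hence $\sum_i\|\phi_i\|^2\le(n+D)\|\psi\|^2$. So $N_1+N_2$ has norm at most $(n+2D)\|w\|_\infty$ on $\mathcal P_D$.

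*The operator $C$.* The commutation relation gives

$$
\begin{aligned}
\langle\partial_a^*\partial_b^*f,\partial_c^*\partial_d^*g\rangle={}&(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})\langle f,g\rangle\\
&+\delta_{ac}\langle\partial_df,\partial_bg\rangle+\delta_{ad}\langle\partial_cf,\partial_bg\rangle+\delta_{bc}\langle\partial_df,\partial_ag\rangle+\delta_{bd}\langle\partial_cf,\partial_ag\rangle\\
&+\langle\partial_c\partial_df,\partial_a\partial_bg\rangle.
\end{aligned}
$$

To compute $\|C\psi\|^2$, take $(a,b,c,d)=(i\alpha,i\beta,j\alpha,j\gamma)$, $f=\psi_\beta$ and $g=\psi_\gamma$, multiply by $w_iw_j$, and sum.

The first line contributes $(n+1)\|w\|_2^2\|\psi\|^2$. The second contributes at most $(n+3)D\|w\|_\infty^2\|\psi\|^2$, by Cauchy–Schwarz and (4). With $T_{\alpha\beta}:=\sum_iw_i\partial_{i\alpha}\partial_{i\beta}$, the third contributes

$$
\sum_{\alpha,\beta,\gamma}\langle T_{\alpha\gamma}\psi_\beta,T_{\alpha\beta}\psi_\gamma\rangle\le\sum_{\alpha,\beta}\|T_{\alpha\beta}\psi\|^2\le\|w\|_2^2\sum_{i,\alpha,\beta}\|\partial_{i\alpha}\partial_{i\beta}\psi\|^2\le D^2\|w\|_2^2\|\psi\|^2.
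$$

Since $C^*$ maps $\mathcal P_D$ into itself, its norm there is at most that of $C$. For $D\le\sqrt n$ and $n\ge9$, we conclude that on $\mathcal P_D$

$$
\|\hat H\psi\|\le K\|\psi\|,\qquad K:=2\|w\|_2\sqrt{n+1+D^2}+4n\|w\|_\infty.
$$

Take $q=\lfloor\delta\sqrt n/4\rfloor$ and $D=2q$. Applying this bound $q$ times to each constant coordinate vector gives $\mathbb E\operatorname{tr}\hat H^{2q}\le nK^{2q}$. By (3) and Markov's inequality,

$$
\mathbb P\big(\|\mathcal X(w)\|>(1+\delta/4)K/n\big)\le n(1+\delta/4)^{-2q}.
$$

For large $n$ we have $\sqrt{n+1+D^2}\le(1+\delta/2)\sqrt n$, and the lemma follows. ∎

### A.2 Proof of Lemma 3.2

Put $E:=\Gamma-I$. We first show that w.o.p.

$$
\|E\|=\tilde O(\sqrt k/n). \tag{5}
$$

Bounds of this kind are known from ellipsoid fitting [2]. We include a short proof based on three standard facts.

- For symmetric $Q$, we have $\mathbb E\langle X_i,Q\rangle^2\le2\|Q\|_F^2/n^2$.
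- For a fixed unit vector $x$, the variable $\langle x,x_i\rangle^2-1/n$ is centered, with subexponential norm $O(1/n)$.
- If independent vectors $\xi_i$ of polynomial dimension satisfy $\|\xi_i\|_2^2\le R$, then w.o.p. $\|\sum\xi_i\xi_i^\top\|\le3\|\sum\mathbb E\xi_i\xi_i^\top\|+R\log^2n$. This is the matrix Chernoff bound [21].

The diagonal entries of $E$ equal $-1/n$. Its off-diagonal part is a matrix-valued U-statistic. By decoupling [7], its tail is bounded, up to absolute constants in the level and the probability, by that of the off-diagonal part of $\Gamma'_{ij}:=\langle X_i,X_j'\rangle$. Here $(X_j')$ is an independent copy of $(X_j)$. W.o.p. all entries of $\Gamma'$ are at most $\log^2n/n$ in absolute value, so it suffices to bound $\|\Gamma'\|$.

By the Chernoff bound, the Gram matrix of $(X'_j)$ has norm at most $2\log^2n$ w.o.p. Given such a family, the rows of $\Gamma'$ are independent, and their second-moment matrices have norm at most $4\log^2n/n^2$. Replace by zero each row of squared length above $k\log^4n/n^2$. This decreases the second moments and w.o.p. changes nothing. A second application of the Chernoff bound gives $\|\Gamma'\|^2=O(k\log^6n/n^2)$, which proves (5). In particular $\|E\|\le1/2$.

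(i) For every $c$, we have $\|\mathcal X(c)\|\le(c^\top\Gamma c)^{1/2}\le2\|c\|_2$. Lemma 3.1 with all weights equal to one gives $\|\sum_ix_ix_i^\top\|\le9k/n$ w.o.p. Hence also $\|\mathcal X(c)\|\le10(k/n)\|c\|_\infty$ for every $c$. Since $\Gamma^{-1}r=r-E\Gamma^{-1}r$,

$$
\|\mathcal R(r)\|\le10\frac kn\|r\|_\infty+4\|E\|\sqrt k\,\|r\|_\infty=\tilde O(k/n)\|r\|_\infty.
$$

(ii) We have $\mathcal X(r)-\mathcal R(r)=\mathcal R(Er)$. Conditionally on $x_i$, Bernstein's inequality gives $|(Er)_i|=\tilde O(\|r\|_2/n)$ w.o.p. Take a union bound over $i$ and apply (i). ∎

### A.3 Proof of Theorem 3.3

Positive polynomials of a random matrix have been used to build semidefinite solutions in other settings, for example in [3]. The semicircle limit below is a weighted version of [1], and we derive the form we need.

Add $\lceil n^{7/5}\rceil$ independent points with a common value of $e_i$, chosen so that $\|e\|_2=\theta\sqrt n$ exactly. It suffices to solve the enlarged problem. Now $n\le k\le4n^{7/5}$, and still $\|e\|_\infty=o(1)$. Put

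$$
w:=e/\theta,\qquad H:=\mathcal X(w),\qquad m_l:=\tfrac1n\operatorname{tr}H^l.
$$

Then $\|w\|_2^2=n$, and Lemma 3.1 gives $\|H\|\le4$. This estimate and all those below hold w.o.p.

*Step 1: the polynomial.* Let $\sigma$ be the semicircle law on $[-2,2]$. Let $g_s$ be $(t+2)^{2s}$ normalized so that $\int g_s\,d\sigma=1$. Then $\theta_s:=\int tg_s\,d\sigma\to2$ as $s\to\infty$. Fix $s$ with $\theta_s>\theta$, and set $\eta:=1-\theta/\theta_s$ and $f:=\eta+(1-\eta)g_s$. Then

$$
f\ge\eta>0\ \text{ on }\mathbb R,\qquad\int f\,d\sigma=1,\qquad\int tf\,d\sigma=\theta.
$$

*Step 2: values at the points.* Write $H=H_i+w_ix_ix_i^\top$, where $H_i$ is independent of $x_i$. For fixed $l$, concentration on the sphere gives $x_i^\top H_i^lx_i=\frac1n\operatorname{tr}H_i^l+\tilde O(n^{-1/2})$ for all $i$. Also $\operatorname{tr}H_i^l=\operatorname{tr}H^l+O(1)$, because $H-H_i$ has rank one. Expanding the power yields

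$$
x_i^\top H^lx_i=\sum_{h=0}^lM_{l,h}\,w_i^h+\tilde O(n^{-1/2}),\qquad M_{l,h}:=\sum_{l_0+\dots+l_h=l-h}m_{l_0}\cdots m_{l_h}. \tag{6}
$$

The coefficients $M_{l,h}$ are random, but they are bounded and do not depend on $i$.

*Step 3: moments.* Using (6), $M_{l,0}=m_l$ and $\|w\|_1\le\sqrt{kn}$, we obtain

$$
m_{l+1}=\frac1n\sum_iw_i\big(x_i^\top H^lx_i-m_l\big)=\sum_{a+b=l-1}m_am_b+O(\|w\|_\infty)+\tilde O(\sqrt k/n).
$$

Up to $o(1)$, this is the recursion for the moments of $\sigma$, and $m_0=1$. By induction,

$$
M_{l,0}=\int t^l\,d\sigma+o(1),\qquad M_{l,1}=\int t^{l+1}\,d\sigma+o(1).
$$

Summing (6) against the coefficients of $f$ therefore gives

$$
x_i^\top f(H)x_i=1+e_i+b_0+\sum_{h=1}^{2s}b_hw_i^h+r_i,
$$

where $b_0,b_1=o(1)$, the other $b_h$ are $O(1)$, and $\|r\|_\infty=\tilde O(n^{-1/2})$.

*Step 4: exact correction.* Let $w^h$ denote the entrywise power, and define

$$
Z:=f(H)-b_0I-\sum_{h=1}^{2s}b_h\mathcal R(w^h)-\mathcal R(r).
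$$

Then $x_i^\top Zx_i=1+e_i$ for all $i$. Lemma 3.2(i) gives $\|\mathcal R(r)\|=\tilde O(k/n^{3/2})=o(1)$. The vectors $w^h$ are deterministic, so Lemmas 3.1 and 3.2(ii) give

$$
\|\mathcal R(w^h)\|\le3\|w\|_\infty^{h-1}+5\|w\|_\infty^h+\tilde O(k/n^{3/2}).
$$

This is $O(1)$ for $h=1$ and $o(1)$ for $h\ge2$. Hence $Z\succeq(\eta-o(1))I\succ0$. ∎

## B Proofs for Arbitrary Objectives

Write $d_i=z_i/\|z_i\|_2$ with independent $z_i\sim N(0,I_p)$, and let $z$ be a further standard Gaussian vector.

### B.1 Proof of Lemma 4.1

We use the small-ball method [16], as applied to rank-one measurements in [12, 14]. Put $\nu(N):=\|N\|_F+|\operatorname{tr}N|$ and $\eta:=\sqrt{k/p}/C_0$, and define

$$
\mathcal T:=\{N=N^\top:\ \nu(N)=1,\ \|N-sA\|_*\le\eta\text{ for some }s\in\mathbb R\}.
$$

A matrix violating the lemma can be rescaled to lie in $\mathcal T\cap W^\perp$. We show that this intersection is empty.

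We have $\mathbb E(z^\top Nz)^2=2\|N\|_F^2+(\operatorname{tr}N)^2\in[\nu(N)^2/2,\,2\nu(N)^2]$. Let $\phi(t):=\min\{|t|,1\}$. Gaussian hypercontractivity and the Paley–Zygmund inequality give $\mathbb E\phi(z^\top Nz)\ge c_1$ on $\mathcal T$, for an absolute constant $c_1>0$. Thus, if $\mathcal T$ meets $W^\perp$, then

$$
\Psi:=\sup_{N\in\mathcal T}\Big(\mathbb E\phi(z^\top Nz)-\frac1k\sum_i\phi(z_i^\top Nz_i)\Big)\ge c_1.
$$

Let $Q:=\sum_i\epsilon_iz_iz_i^\top$ with independent uniform signs $\epsilon_i$. Symmetrization and contraction give $\mathbb E\Psi\le\frac2k\mathbb E\sup_{\mathcal T}\langle N,Q\rangle$. Bernstein's inequality on a net of the sphere gives $\mathbb E\|Q\|\le C\sqrt{kp}$.

Each $N\in\mathcal T$ equals $sA+\Delta$ with $\|\Delta\|_*\le\eta$, and then $\nu(sA)\le1+2\eta$. The matrices $sA$ lie on a fixed line, so

$$
\mathbb E\Psi\le\frac2k\Big((1+2\eta)\sqrt{2k}+C\eta\sqrt{kp}\Big)\le\frac{c_1}2
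$$

when $C_0$ is large enough. The bounded differences inequality now gives $\mathbb P(\Psi\ge c_1)\le e^{-c_1^2k/2}$. ∎

### B.2 Proof of Theorem 4.2

If $k>p^2$, then almost surely $W$ contains every symmetric matrix. The maximizers are then supported on the top eigenspace of $G$, which almost surely contains no $d_i$. So assume $k\le p^2$.

Put $\theta:=C_0\sqrt{p/k}$ and $r:=\lfloor(20\theta)^{-2}\rfloor$, so that $r\le p/2$. If $r<25$, the claimed bound exceeds one for small enough $c$. So assume $r\ge25$, which implies $k\ge C_0p$.

The variable $d_1^\top Gd_1$ has a continuous distribution. Choose a deterministic $\lambda$ such that $M:=G-\lambda I$ satisfies

$$
\mathbb P(z^\top Mz\ge0)=2e^{-\sqrt r/5}. \tag{7}
$$

With probability at least $1-2ke^{-\sqrt r/5}$, every atom has value below $\lambda$. It remains to prove that $\mathrm{val}(G)>\lambda$ with probability at least $1-e^{-c_0k}$.

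Let $F$ be spanned by eigenvectors for the $r$ smallest eigenvalues of $M$, and let $\mu$ be the largest of these. Form $A$ from $M$ by raising all $r$ of them to $\mu$. Then:

- $A-M\succeq0$ is supported on $F$;
- $A-\mu I\succeq0$ is supported on $F^\perp$;
- $|\mu|\le\|A\|_F/\sqrt r$.

Work on the event of Lemma 4.1 for this $A$, and suppose that $\mathrm{val}(G)\le\lambda$. The feasible matrix $\frac1k\sum_id_id_i^\top$ is almost surely positive definite. Strong duality therefore gives $N\in W^\perp$ with $N\succeq M$. Put

$$
\Delta:=N-A,\qquad\nu:=\|N\|_F+|\operatorname{tr}N|,\qquad\tau:=|\operatorname{tr}A|.
$$

The compression of $\Delta$ to $F^\perp$ is positive semidefinite. We use this three times.

First, $\langle\Delta,A-\mu I\rangle\ge0$, so $\langle N,A\rangle\ge\|A\|_F^2-|\mu|\,|\operatorname{tr}\Delta|$. Hence

$$
\|A\|_F\le\|N\|_F+|\operatorname{tr}\Delta|/\sqrt r\le\nu+\tau/\sqrt r. \tag{8}
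$$

Second, $\Delta$ has at most $r$ negative eigenvalues. With (8), this gives

$$
\|\Delta\|_*\le\operatorname{tr}\Delta+2\sqrt r\,\|\Delta\|_F\le3\tau+5\sqrt r\,\nu.
$$

Lemma 4.1 gives $\sqrt r\,\nu\le\theta\sqrt r\,\|\Delta\|_*\le\|\Delta\|_*/20$. Consequently,

$$
\sqrt r\,\nu\le\tau/5,\qquad\|A\|_F\le\frac{6\tau}{5\sqrt r}. \tag{9}
$$

Third, let $P$ be the projector onto $F^\perp$. Since $\mu\le\operatorname{tr}A/p$,

$$
(1-r/p)\operatorname{tr}A\le\operatorname{tr}(PA)\le\operatorname{tr}(PN)\le\sqrt r\,\nu\le\tau/5.
$$

As $r\le p/2$, this rules out $\operatorname{tr}A>0$. Thus $\operatorname{tr}A=-\tau$.

If $A=0$, then $M\preceq0$ and $M\ne0$, which contradicts (7). Otherwise we use the Gaussian quadratic form bound (see [4])

$$
\mathbb P\big(z^\top Az-\operatorname{tr}A\ge2\|A\|_F\sqrt t+2\|A\|t\big)\le e^{-t}
$$

with $t=\sqrt r/5\ge1$. By (9), $\tau\ge4t\|A\|_F$. Therefore

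$$
\mathbb P(z^\top Mz\ge0)\le\mathbb P(z^\top Az\ge0)\le e^{-\sqrt r/5},
$$

which again contradicts (7).

So an atom is a maximizer with probability at most $2ke^{-\sqrt r/5}+e^{-c_0k}$. Since $r$ is of order $k/p$, the theorem follows. ∎

## C Proofs for Rank-One Objectives

By rotation invariance we may fix $u$. The variable $a_i/p$ has law $\mathrm{Beta}(\frac12,\frac{p-1}2)$. We use the following standard consequences:

$$
\mathbb Ea_i=1,\qquad\operatorname{Var}a_i\le2,\qquad\mathbb P(a_i\ge t)\le2e^{-t/2}, \tag{10}
$$

$$
\mathbb P(t\le a_i\le t+1)=e^{-(1+o(1))t/2}\qquad\text{if }t\to\infty,\ t=o(p). \tag{11}
$$

In particular, $\max_ia_i/(2\log k)\to1$ in probability when $p\le k\le p^{7/5}$.

### C.1 Proof of Proposition 5.1

Let $n=p-1$. Rescale $d_i$ to $v_i=t_iu+x_i$, where $x_i$ is a unit vector in $u^\perp$. The $x_i$ are uniform and independent of the $t_i$. The variable $s_i:=nt_i^2$ converges in law to $\chi_1^2$.

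Fix a small $\zeta>0$ and a large constant $L$. Define

$$
\phi(s):=\big(s-\mathbb E[s_1\mid s_1\le L]\big)\mathbf 1_{s\le L},\qquad\rho:=\mathbb P(s_1\le L),\qquad\omega^2:=\mathbb E\phi(s_1)^2=\mathbb E[s_1\phi(s_1)].
$$

As $p\to\infty$ and then $L\to\infty$, we have $\rho\to1$ and $\omega^2\to2$. Choose the coefficients

$$
c_i:=\mathbf 1_{s_i\le L}+\beta\phi(s_i),\qquad\beta:=\frac{(1-2\zeta)\rho\kappa}{2\omega},
$$

and let $\tilde B:=\sum_ic_iv_iv_i^\top\in W$.

By Hoeffding's inequality, a sum of a bounded function of the $s_i$ is within $k^{3/4}$ of its mean, except with probability $e^{-\Omega(\sqrt k)}$. Also $\beta\to\infty$ and $\beta=O(k^{1/5})$. Hence, outside an event of that probability,

$$
\sum_ic_i=(\rho+o(1))k,\qquad\|c\|_2=(1+o(1))\beta\omega\sqrt k,\qquad\sum_ic_is_i=(1+o(1))\beta\omega^2k.
$$

Moreover $\|c\|_\infty=O(\kappa)$. Condition on the $t_i$, and consider the blocks of $\tilde B$ with respect to $\mathbb Ru\oplus u^\perp$.

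- The block on $u^\perp$ is $\frac1n(\sum_ic_i)I+\mathcal X(c)$. By Lemma 3.1, except with probability $e^{-\Omega(\sqrt p)}$, its smallest eigenvalue is at least $\rho\kappa^2\big(1-(1+\zeta)(1-2\zeta)-o(1)\big)\ge\zeta\rho\kappa^2/2$.
- The off-diagonal block is $b=\sum_ic_it_ix_i$. Subgaussian concentration on a net gives $\|b\|_2^2\le C\sum_ic_i^2t_i^2=O(\kappa^4)$, except with probability $e^{-n}$.
- The corner entry is $u^\top\tilde Bu=(1+o(1))\beta\omega^2\kappa^2$, which has order $\kappa^3$.

The Schur complement of the block on $u^\perp$ is at least $u^\top\tilde Bu-O(\kappa^2)>0$, so $\tilde B\succ0$. Since $\kappa^3=o(k)$, we have $\operatorname{tr}\tilde B=(\rho+o(1))k$. The matrix $\tilde B/\operatorname{tr}\tilde B$ is feasible, and so

$$
p\cdot\mathrm{val}\ge(1+o(1))\frac{\beta\omega^2}\rho=(1-2\zeta+o(1))\frac{\omega\kappa}2.
$$

Choose $\zeta$ small and $L$ large in terms of $\delta$. ∎

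### C.2 Proof of Proposition 5.2

Note that $\Lambda_0\to\infty$, $\Lambda_0=O(p^{1/5})$ and $k\le2p\Lambda_0^2$. Define

$$
S:=\{j\}\cup\{i:a_i>\sqrt{\Lambda_0}\},\qquad V:=\operatorname{span}(\{u\}\cup\{d_i:i\in S\}).
$$

*Step 1: the subspace $V$ is small.* By (10), $\mathbb E|S|\le1+4p\Lambda_0^2e^{-\sqrt{\Lambda_0}/2}=o(p/\Lambda_0^2)$. Also $p/\Lambda_0^2=\Omega(p^{3/5})$. Therefore w.o.p.

$$
|S|\le p/\Lambda_0^2,\qquad\max_{i\ne j}a_i\le\log^{3/2}p,\qquad\sum_{i\ne j}(a_i-1)^2\le(2+o(1))k. \tag{12}
$$

The first bound is Chernoff's inequality. The second follows from (10). The third follows from Hoeffding's inequality after truncation at $\log^{3/2}p$. Since $\Lambda_0\ge\log p$ and $a_j\le\sqrt p$, we also get $\sum_{i\in S}a_i=o(p)$.

Condition on all the inner products $\langle u,d_i\rangle$. For $i\ne j$, the normalized projections of the $d_i$ onto $u^\perp$ remain independent and uniform. The Gram matrix of $o(p)$ independent uniform unit vectors is w.o.p. $I+o(1)$ in operator norm [23, Theorem 5.58]. By rotation invariance, this still holds when one of the vectors is fixed.

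Combining this with $\sum_{i\in S}a_i/p=o(1)$, we find that $(u,(d_i)_{i\in S})$ is a basis of $V$ with Gram matrix $I+o(1)$. Let $(u^*,(d_i^*)_{i\in S})$ be its dual basis in $V$. Then

$$
\max_{i\in S}\|d_i^*-d_i\|_2=o(1),\qquad\sum_{i\in S}d_i^*d_i^{*\top}\preceq2P_V.
$$

For $i\notin S$, put $\pi_i:=\|P_Vd_i\|_2^2$. Since $\dim(V\cap u^\perp)\le p/\Lambda_0^2$ and $a_i/p=o(\Lambda_0^{-2})$, concentration of random projections gives $\pi_i\le3/\Lambda_0^2$ for all such $i$ w.o.p.

*Step 2: interpolation on $V$.* Put

$$
Y_1:=\sum_{i\in S}(\Lambda-a_i)\,d_i^*d_i^{*\top}.
$$

The coefficients are nonnegative, so $Y_1\succeq0$. For $i\in S$ we have $d_i^\top Y_1d_i=\Lambda-a_i$. For $i\notin S$ we have $0\le d_i^\top Y_1d_i\le2\Lambda\pi_i$.

*Step 3: interpolation on $V^\perp$.* Condition further on $(d_i)_{i\in S}$ and on all projections $P_Vd_i$. The vectors $x_i:=P_{V^\perp}d_i/\sqrt{1-\pi_i}$, for $i\notin S$, are then independent and uniform on the unit sphere of $V^\perp$. This space has dimension $n=(1-o(1))p$. For $i\notin S$, define $e_i$ by

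$$
1+e_i:=\frac{\Lambda-a_i-d_i^\top Y_1d_i}{(\Lambda-1)(1-\pi_i)}.
$$

The vector $e$ is deterministic under the conditioning, and

$$
e_i=-\frac{a_i-1}{\Lambda-1}+O(\Lambda_0^{-2}).
$$

Since $a_i\le\sqrt{\Lambda_0}$ outside $S$, we have $\|e\|_\infty=O(1/\sqrt{\log p})$. By (12),

$$
\|e\|_2\le(1+o(1))\frac{\sqrt{2k}}{\Lambda_0}\le\Big(\frac2{1+\delta}+o(1)\Big)\sqrt n.
$$

Theorem 3.3 gives, w.o.p., a positive definite $Z$ on $V^\perp$ with $x_i^\top Zx_i=1+e_i$. Extend $Z$ by zero on $V$ and set

$$
Y:=Y_1+(\Lambda-1)Z.
$$

Properties (i) and (iii) hold by construction. The kernel of $Y$ consists of the vectors of $V$ orthogonal to every $d_i^*$ with $i\in S$ and $a_i<\Lambda$. Every index with $a_i=\Lambda$ lies in $S$, so (ii) follows. ∎

### C.3 A lemma

**Lemma C.1.** *Let $Y\succeq0$ satisfy (i) and (ii) of Proposition 5.2. Then every feasible $B$ satisfies*

$$
0\le\langle Y,B\rangle=\Lambda-p\,u^\top Bu. \tag{13}
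$$

*If moreover $\Lambda=a_j$ and $k+2\le p(p+1)/2$, then, outside a null event, $d_jd_j^\top$ is the unique maximizer.*

*Proof.* Write $B=\sum_ic_id_id_i^\top$ with $\sum_ic_i=1$. Property (i) gives (13).

Suppose $\Lambda=a_j$. Then $d_jd_j^\top$ is a maximizer, and every maximizer $B$ has $\langle Y,B\rangle=0$. The $a_i$ are almost surely distinct. So, by (ii), $B$ lies in the three-dimensional space $U$ of symmetric matrices supported on $\operatorname{span}\{u,d_j\}$.

A fresh atom almost surely avoids any given proper subspace of the symmetric matrices, because a nonzero quadratic form vanishes only on a null set. Adding the other $k-1$ atoms one at a time shows that they are linearly independent modulo $U$. Hence $U\cap W=\mathbb Rd_jd_j^\top$, and the trace constraint gives $B=d_jd_j^\top$. ∎

### C.4 Proof of Theorem 5.3

(i) If $k\le p$, the $d_i$ are almost surely linearly independent. Then $\sum_ic_id_id_i^\top\succeq0$ forces $c\ge0$, and the claim is immediate.

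Let $k>p$. For small $\delta$, there is $\varepsilon'>0$ with $\Lambda_0\le(2-\varepsilon')\log p$. Hence $\Lambda=\max_ia_i$ w.h.p. Since $a_1\le\sqrt p$ w.o.p., Proposition 5.2 supplies $Y$. Lemma C.1, applied to the index of the largest $a_i$, finishes the proof.

(ii) For $k>p^{7/5}$, apply Theorem 4.2. Let $k\le p^{7/5}$. We have $\log k=\log p+2\log\kappa$ and $\kappa\ge\sqrt{8+\varepsilon}\,\log p$. So there is $\varepsilon'>0$, depending only on $\varepsilon$, such that $2\log k\le(1-2\varepsilon')\kappa/\sqrt2$ for large $p$. By (10), w.h.p.

$$
\max_ia_i\le(1-\varepsilon')\kappa/\sqrt2. \tag{14}
$$

Proposition 5.1 with $\delta<\varepsilon'$ shows that the optimal value exceeds that of every atom. ∎

### C.5 Proof of Theorem 5.4

Proposition 5.2 and (13) give $p\cdot\mathrm{val}\le\Lambda$ w.h.p. for every fixed $\delta$. Conversely, $p\cdot\mathrm{val}\ge\max_ia_i$. Whenever $\kappa/\sqrt2\ge2\log k$, we have $\kappa\to\infty$ and Proposition 5.1 applies. This proves the limit.

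For the second claim, fix $\delta>0$. On the event (14) we have $\Lambda=(1+\delta)\kappa/\sqrt2$. By a union bound, the conclusion of Proposition 5.2 holds w.o.p. for every $j$, with a matrix $Y$ depending on $j$. For any maximizer $B$, property (iii), (13), (14) and Proposition 5.1 give

$$
\varepsilon'\frac\kappa{\sqrt2}\,d_j^{*\top}Bd_j^*\le\langle Y,B\rangle=\Lambda-p\cdot\mathrm{val}\le2\delta\frac\kappa{\sqrt2}.
$$

Since $\|B\|\le1$ and $\|d_j^*-d_j\|_2=o(1)$, we obtain $d_j^\top Bd_j\le2\delta/\varepsilon'+o(1)$ for all $j$. As $\delta$ is arbitrary, the claim follows. ∎

### C.6 Proof of Theorem 5.5

(i) By Proposition 5.1 and (10), a single run has an atom as a maximizer with probability at most

$$
2k\exp\big(-(1-\delta/2)\kappa/\sqrt8\big)+e^{-\Omega(\sqrt p)}.
$$

Since $\kappa\to\infty$ and $\kappa\le p^{1/5}$, the product of this bound with $T$ tends to zero.

(ii) Use Proposition 5.2 with $\delta/2$, so that $\Lambda_0=(1+\delta/2)\kappa/\sqrt2$. For a uniform $u$, let $E_j$ be the event $a_j\in[\Lambda_0,\Lambda_0+1]$. Let $U_j$ be the event that atom $j$ is the unique maximizer.

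Write $d=(d_1,\dots,d_k)$. By rotation invariance and (11), $\mathbb P(E_j\mid d)$ equals a deterministic number $q=e^{-(1+o(1))\Lambda_0/2}$.

Conditionally on $E_j$, the other $a_i$ keep their original law. As in (14), they are w.h.p. all below $\Lambda_0$. Proposition 5.2 and Lemma C.1 then give $\mathbb P(U_j\mid E_j)=1-o(1)$. The events $U_j$ are disjoint, so

$$
\mathbb P\Big(\bigcup_jU_j\,\Big|\,d\Big)\ge kq-\sum_j\mathbb P(E_j\setminus U_j\mid d).
$$

The last sum has expectation $o(kq)$. By Markov's inequality, w.h.p. over $d$, each run recovers an atom with probability at least $kq/2$. The runs are independent given $d$, and $Tkq\to\infty$. Hence some run recovers an atom w.h.p. ∎
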